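# RulerChain: Interleaving Local and Global Rounds Beats Chaining Them in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated algorithms are built from local rounds, in which a few sampled clients take many steps, and global rounds, in which many clients each return one gradient. FedChain runs the first kind and then the second. For smooth convex objectives with gradient heterogeneity $\zeta$, we determine, up to logarithmic factors, the best error that any combination of the two can reach. Suppose there are $R$ rounds, each local round samples $S$ clients, and a minimizer lies within distance $D$. When the smoothness constant and the population are large, any bounded number of switches leaves an error of order $\zeta D/R+\zeta D/\sqrt{SR}$, which local rounds attain alone. Interleaving lowers this to $\zeta D/R+\zeta D/(\sqrt S R^{3/4})$, and no randomized algorithm does better. We give matching bounds for every smoothness constant and population size. Our algorithm, RulerChain, orders its rounds by the ruler sequence $1,2,1,4,1,2,1,8,\dots$. For Lipschitz clients we also prove that this pattern is necessary: any schedule of cohort sizes and local step counts that permits a given accuracy must contain it, up to logarithmic factors in the accuracy.

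## 1 Introduction

In federated learning (McMahan et al., 2017), a server and $N$ clients solve
$$\min_x\Big[F(x)=\frac1N\sum_{i=1}^N F_i(x)\Big],$$
where only client $i$ can evaluate $F_i$. The clients are $\zeta$-heterogeneous if $\|\nabla F_i(x)-\nabla F(x)\|\le\zeta$ for all $i$ and $x$.

Local update methods such as FedAvg benefit from small $\zeta$. They ask much of each participant, however, and a small cohort brings sampling error. Global update methods such as accelerated minibatch gradient descent (ASG) ask for one gradient per client, so they can use very large cohorts. Their rate is limited by smoothness.

Hou et al. (2022) proposed to combine the two. Their FedChain framework runs a local method and passes the result to a global method. For general convex objectives they left a large gap between their upper and lower bounds. Under full participation they found no regime in which the chain beats both of its components, and they left open whether the analysis was responsible. This raises the question of how much can be gained by combining the two kinds of rounds, and in what order they should be run.

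**Contributions.** We answer this question for convex objectives (Table 1).

1. *One switch gains nothing.* An algorithm with $J$ phases of global rounds improves on the better unmixed method by at most a factor $\tilde O(\sqrt J)$. This holds even though we let global rounds reach every client.
2. *Interleaving gains a polynomial factor.* We find the minimax rate over all ways of mixing the rounds, for all values of the parameters (Thms. 4.1 and 5.1). The sampling error $\zeta D/\sqrt{SR}$ is replaced by
$$\min\Big\{\frac{\zeta D}{\sqrt S\,R^{3/4}},\ \frac{(\beta\zeta^2D^4)^{1/3}}{S^{2/3}R^{4/3}}\Big\},$$
where $\beta$ is the smoothness constant.
3. *One order of rounds is universal.* Let the clients be $\zeta$-Lipschitz, and let every round have its own cohort size and number of local steps. The minimax error is $\tilde\Theta(\zeta D/T)$, where $T$ is the length of the longest RulerChain that fits in the schedule, provided $T\le\beta D/(2\zeta)$ (Thms. 4.2 and 5.2). The proviso is vacuous without a smoothness assumption.

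### 1.1 Related Work

Woodworth et al. (2020) analyzed FedAvg under $\zeta$-heterogeneity, and Patel et al. (2026) proved a lower bound for that algorithm. Patel et al. (2024) showed that ASG is optimal if heterogeneity is bounded only at the optimum. The lower bound of Hou et al. (2022) concerns zero-respecting, distance-conserving algorithms, with heterogeneity bounded on a ball. Lin et al. (2020) switch once in the opposite direction. Wang (2026) and Jiang et al. (2025) study capped or priced participation under Hessian similarity, which we do not assume.

For Lipschitz objectives under full participation, the rate $1/R$ is due to Arjevani and Shamir (2015) and Scaman et al. (2018). The closest work to ours is Woodworth and Srebro (2016). They obtained tight bounds for finite sums with a single proximal oracle by applying accelerated variance reduction to Moreau envelopes. Our question concerns the interaction of oracles of different shapes, where their order matters.

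Several of our tools have earlier sources.

- Mixing full and sampled gradients of smooth functions is the idea of SVRG (Johnson and Zhang, 2013).
- Our estimator is a form of nested, tree-based variance reduction (Zhou et al., 2018; Asi et al., 2021b). Its accuracy varies across levels, as in the multilevel estimator of Asi et al. (2021a).
- Our momentum is a multiscale version of that in Katyusha (Allen-Zhu, 2017).
- Our hard instance starts from the chain of Nesterov (2004). It is split between clients as in Arjevani and Shamir (2015), then copied and randomly rotated as in Woodworth and Srebro (2016).

## 2 Setting

Let $N\ge2$. The class $\mathcal F$ contains all problems, in any dimension, such that the $F_i$ are convex, $\beta$-smooth and $\zeta$-heterogeneous, and $F$ has a minimizer $x^*$ with $\|x^*\|\le D$. This is the general convex class of Hou et al. (2022). Its Lipschitz subclass $\mathcal G$ also requires $\|\nabla F_i\|\le\zeta$ everywhere.

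In a round of *shape* $(s,k)$, at most $s$ clients hear from the server. Each makes at most $k$ sequential queries for the exact value and gradient of its own function, and then reports back. Algorithms know the parameters and may be randomized. Their queries and messages are unrestricted. The *error* of an algorithm is the worst case of $\mathbb EF(\hat x)-F(x^*)$ over the class, where $\hat x$ is its output.

- A *local round* has shape $(S,K)$, with a fresh, uniformly sampled cohort of $S\le N$ clients.
- A *global round* has shape $(N,1)$. Different clients may be sent different points, as in the global method SSNM used by Hou et al.
- A *global phase* is a maximal run of consecutive global rounds. We write $J\in\{1,\dots,R\}$ for the number of global phases allowed.

A single switch corresponds to $J=1$, and $J=R$ is no restriction. A gradient round on only $S$ clients is a special case of a local round, so this model includes FedChain.

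The notation $O,\Omega$ hides absolute constants, and $\tilde O,\tilde\Theta$ also hide logarithmic factors.

## 3 The RulerChain Framework

We begin with a heuristic. A sampled client with many local steps can compute a gradient of its Moreau envelope, so local rounds amount to stochastic optimization with noise $\zeta$. Global rounds let every client compute a rough version of the same vector, which can serve as a control variate.

A control variate goes stale as the model moves. Refreshing it $W$ times should divide the variance by $W$, provided each refresh has squared error about $\zeta^2/W$. That accuracy costs $W$ gradient steps. So $R$ global rounds pay for $W=\sqrt R$ refreshes, which suggests the error $\zeta D/\sqrt{SRW}=\zeta D/(\sqrt SR^{3/4})$. RulerChain carries out this idea at all scales at once.

**Notation.** Fix $T=2^h$ with $2\le T\le\beta D/\zeta$. Put $\eta=D/(\zeta T)$ and $\kappa=\beta\eta\ge1$, and define
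$$f_i(y)=\min_u\Big\{F_i(u)+\frac{\|u-y\|^2}{2\eta}\Big\},\qquad f=\frac1N\sum_if_i .$$
A vector $\lambda$ is a *$\delta$-gradient* of $f_i$ at $y$ if $f_i(x)\ge f_i(y)+\langle\lambda,x-y\rangle-\delta$ for all $x$.

For $1\le t<T$, let $b_t$ be the largest power of two dividing $t$. The *parent* of $t$ is $p(t)=t-b_t$. Set
$$m_t=\min\{N,b_t^2\},\qquad \delta_t=18\eta\zeta^2b_t/T,\qquad k^\star=\lceil10\sqrt\kappa\log_2(\kappa T)\rceil .$$
The set $C_t=\{s<T:p(s)<t\le s\}$ contains at most one $s$ for each value of $b_s$, so $|C_t|\le h$. With $\alpha=\eta/(648h)$, define
$$a_t=\alpha t,\qquad A_t=\sum_{s=1}^ta_s,\qquad c_t=\frac{A_{p(t)}}{2h},\qquad \gamma_t=A_{t-1}-\sum_{s\in C_t}c_s,$$
$$B_t=a_t+\gamma_t+c_t,\qquad \omega_t=2h-|C_t|.$$
Then $\gamma_t\ge A_{t-1}/2$, $A_t/2\le B_t\le A_t$ and $\omega_t\ge1$.

> **Algorithm 1 (RulerChain).** Set $z_0=w_0=g_0=0$ and $\lambda_{i,0}=0$. For $t=1,\dots,T-1$:
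>
> 1. Set $y_t=(a_tz_{t-1}+\gamma_tw_{t-1}+c_tw_{p(t)})/B_t$. Let $\lambda_{i,t}$ denote the $\delta_t$-gradient of $f_i$ at $y_t$ given by a solver from App. A.
> 2. Sample a set $\mathcal S_t$ of $m_t$ clients uniformly, and set $g_t=g_{p(t)}+\frac1{m_t}\sum_{i\in\mathcal S_t}(\lambda_{i,t}-\lambda_{i,p(t)})$.
> 3. Set $z_t=\arg\min_{\|z\|\le D}\big\{a_t\langle g_t,z\rangle+\frac{\omega_t}2\|z-z_{t-1}\|^2+\frac12\|z-z_{p(t)}\|^2\big\}$.
> 4. Set $w_t=y_t+(a_t/B_t)(z_t-z_{t-1})$.
>
> On $\mathcal G$, return $\hat x=w_{T-1}$. On $\mathcal F$, any one client $i$ returns a point $\hat x$ with $\|\nabla F_i(\hat x)+(\hat x-w_{T-1})/\eta\|\le\zeta$.

Only sampled clients need to compute their vectors. Odd steps use one client and an accurate local solve, while steps with large $b_t$ use many clients and a rough solve. The pull toward the parent in lines 1 and 3 controls staleness at every scale. All iterates are convex combinations of the $z_s$, so they have norm at most $D$.

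**Table 1.** Rates on $\mathcal F$ for $N\ge2SR$ and large $K$, up to logarithms. The FedChain row samples $S$ clients in both phases.

| Method or bound | Error |
|---|---|
| ASG, global rounds only | $\frac{\beta D^2}{R^2}$ |
| FedAvg → ASG (Hou et al.) | $\min\{\frac{\beta D^2}{R^2},\frac{\sqrt{\beta\zeta D^3}}{R}\}+\frac{\sqrt{\beta\zeta D^3}}{(SR)^{1/4}}+\frac{\zeta D}{\sqrt{SR}}$ |
| Restricted lower bound (Hou et al.) | $\min\{\frac{\beta D^2}{R^2},\frac{\zeta D}{R^{5/2}}\}$ |
| **Minimax, $O(1)$ switches** | $\min\{\frac{\beta D^2}{R^2},\ \frac{\zeta D}R+\frac{\zeta D}{\sqrt{SR}}\}$ |
| **Minimax, free interleaving** | $\min\{\frac{\beta D^2}{R^2},\ \frac{\zeta D}R+\min\{\frac{\zeta D}{\sqrt SR^{3/4}},\frac{(\beta\zeta^2D^4)^{1/3}}{S^{2/3}R^{4/3}}\}\}$ |

## 4 Convergence of RulerChain

Define
$$M_J=\min\Big\{N,\ \frac{SR}J+\min\Big\{S\sqrt R,\Big(\frac{\beta DS}{\zeta R}\Big)^{2/3}\Big\}\Big\},\qquad 
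\mathcal R_J=\min\Big\{\frac{\beta D^2}{R^2},\ \frac{\zeta D}R\Big(1+\frac{\sqrt{M_J}}S\Big)\Big\}.$$

**Theorem 4.1 (Local and global rounds).** There is a finite $K_0$, depending only on $N$, $R$ and $\beta D/\zeta$, such that the following holds for all $K\ge K_0$. In each case below, some algorithm with at most $R$ rounds and at most $J$ global phases has error $O(\mathcal R_J\log^4(2R))$.

- **(a)** On $\mathcal F$, for $J=R$.
- **(b)** On $\mathcal F$, for $J=1$. Here the algorithm uses only one kind of round.
- **(c)** On $\mathcal F$, for every $J$, if $\beta D\le\zeta\sqrt SR^{7/4}$.
- **(d)** On $\mathcal G$, for every $J$.

For example, take Lipschitz clients with $S=1$ and with $N$ and $\beta$ large. Local rounds alone give $\zeta D/\sqrt R$, and so do global rounds alone. Interleaving them gives $\zeta D/R^{3/4}$.

Next we allow arbitrary shapes. A *schedule* is a finite sequence $(S_r,K_r)$ of shapes in which the server chooses the participants. Put $k_t=2\min\{T/b_t,k^\star\}$. The schedule *fits $T$* if it contains disjoint intervals of rounds $\mathcal I_1<\dots<\mathcal I_{T-1}$ such that, within $\mathcal I_t$, the server can give $k_t$ queries to each of $m_t$ prescribed clients. In the results on schedules we allow $\beta=\infty$, meaning that the $F_i$ are only assumed differentiable.

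**Theorem 4.2 (Arbitrary schedules).** If a schedule fits $T=2^h\le\beta D/\zeta$, then RulerChain can be run on it, with error $O(h^2\zeta D/T)$ on $\mathcal G$.

Both theorems are proved in App. B.

## 5 Lower Bounds

The following bounds hold for all randomized algorithms. They hold on $\mathcal G$, and therefore on $\mathcal F$. The proofs are in App. C.

**Theorem 5.1.** For every $K$, every algorithm with $R$ local or global rounds and at most $J$ global phases has error $\Omega(\mathcal R_J)$. This remains true if the server chooses the cohorts and the kinds of rounds adaptively.

Since $\mathcal R_J\ge\mathcal R_1/\sqrt J$, Thms. 4.1(b) and 5.1 give the first contribution. The absence of a polynomial gain for FedChain on convex problems is thus shared by every algorithm that switches once. In the example above, reaching $\zeta D/R^{3/4}$ requires $\Omega(\sqrt R)$ switches.

For $S=N$, we have $\mathcal R_J=\Theta(\min\{\beta D^2/R^2,\zeta D/R\})$. This closes the full-participation gap of Hou et al., up to logarithms.

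**Theorem 5.2.** If a schedule does not fit $T=2^h$, where $2\le T\le\beta D/\zeta$, then every algorithm run on it has error $\Omega(\zeta D/(h^6T))$.

Let $T^\star\ge2$ be the largest power of two that a schedule fits. If $2T^\star\le\beta D/\zeta$, its minimax error on $\mathcal G$ is therefore $\tilde\Theta(\zeta D/T^\star)$. However participation and local work are priced, RulerChain can run on the schedule of the best competitor and match its error in this range, up to logarithms.

**Limitations.** We assume exact gradients and have not optimized constants or logarithms. On $\mathcal F$ with $\beta D>\zeta\sqrt SR^{7/4}$, we do not settle intermediate values of $J$. In that regime, case (a) also has one client exchange $N$ vectors in some rounds. In all other cases each participant exchanges $O(1)$ vectors per round. We do not know whether the exponent $3/4$ survives if all clients in a global round must query the same point.

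# Appendices

## A Proofs for Local Update Methods

We use two standard facts. First, $f_i\le F_i$ is convex and $1/\eta$-smooth, with $\nabla f_i(y)=(y-u_i)/\eta$, where $u_i$ attains the minimum defining $f_i(y)$. Second, for an $L$-smooth, $\mu$-strongly convex function with $\mu\ge0$, $k$ steps of accelerated gradient descent (AGD) from $u_0$ leave a gap of at most
$$L\|u_0-u^*\|^2\min\{e^{-k\sqrt{\mu/L}},\,4/(k+2)^2\}\tag{1}$$
(Nesterov, 2004, Thm. 2.2.2).

**Lemma A.1.**

(a) If $\ell\le f_i$ is affine with slope $\lambda$, then $\frac\eta2\|\nabla f_i(x)-\lambda\|^2\le f_i(x)-\ell(x)$ for all $x$.

(b) For all $u,x,y$,
$$f_i(x)\ge F_i(u)+\frac{\|u-y\|^2}{2\eta}-\frac\eta2\Big\|\nabla F_i(u)+\frac{u-y}\eta\Big\|^2+\langle\nabla F_i(u),x-y\rangle .$$

(c) We have $\|\nabla f_i(y)\|\le\|\nabla F_i(y)\|$. For each $y$, some vector lies within $\zeta$ of all the $\nabla f_i(y)$.

*Proof.* For (a), take a gradient step of size $\eta$ on the nonnegative function $f_i-\ell$. For (b), replace $F_i$ by its tangent at $u$ in the definition of $f_i(x)$ and complete the square.

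For (c), strong convexity gives $\|u-u_i\|\le\eta\|\nabla F_i(u)+(u-y)/\eta\|$ for every $u$. Taking $u=y$ gives the first claim. Taking the $u$ with $\nabla F(u)=(y-u)/\eta$ gives the second. ∎

**Lemma A.2 (Smooth solver).** For $\|y\|\le D$, client $i$ can deterministically compute an $\eta\zeta^2/T$-gradient of $f_i$ at $y$ with $k^\star$ queries.

*Proof.* Run AGD from $y$ on $P(u)=F_i(u)+\|u-y\|^2/(2\eta)$, for which $\mu=1/\eta$ and $L=2\kappa/\eta$ are valid constants. Since $\|\nabla F_i(y)\|\le2\beta D+\zeta\le3\zeta\kappa T$, the initial distance is at most $3\eta\zeta\kappa T$. By (1) and $\|\nabla P\|^2\le2L(P-\min P)$, the point $u$ reached after $k$ steps satisfies
$$\|\nabla P(u)\|^2\le72\zeta^2\kappa^4T^2e^{-k/\sqrt{2\kappa}}.$$
This is at most $\zeta^2/T$ for $k=\lceil9\sqrt\kappa\log_2(\kappa T)\rceil\le k^\star-1$. Return $\nabla F_i(u)$, and apply Lemma A.1(b) with $P(u)\ge f_i(y)$. ∎

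The second solver is the averaged subgradient method in its dual form (cf. Bach, 2015). Its query points may come from another client's proximal step, in the spirit of Jiang et al. (2024).

**Lemma A.3 (Rough solver).** Let $\lambda^0=0$ and $\theta_j=2/(j+1)$. For $j\ge1$, put $o_j=y-\eta(1-\theta_j)\lambda^{j-1}$ and choose any $u_j$ with
$$\|\nabla F_i(u_j)+(u_j-o_j)/(\eta\theta_j)\|\le3\zeta.\tag{2}$$
Set $\lambda^j=(1-\theta_j)\lambda^{j-1}+\theta_j\nabla F_i(u_j)$. Then $\lambda^k$ is an $18\eta\zeta^2/k$-gradient of $f_i$ at $y$.

*Proof.* Average the tangents of $F_i$ at the points $u_j$ by the same recursion. This gives affine functions $\ell^j\le F_i$ with slopes $\lambda^j$. Let $q(u)=\|u-y\|^2/(2\eta)$ and $\psi_j=\min(\ell^j+q)$, where the minimum is attained at $y-\eta\lambda^j$. Then $f_i(x)\ge\psi_j+\langle\lambda^j,x-y\rangle$ for all $x$.

By (2), $u_j$ lies within $3\eta\theta_j\zeta$ of $y-\eta\lambda^j$. Hence
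$$\psi_j+\tfrac92\eta\theta_j^2\zeta^2\ge(\ell^j+q)(u_j)\ge(1-\theta_j)\psi_{j-1}+\theta_jf_i(y).$$
So $j(j+1)(f_i(y)-\psi_j)$ grows by at most $18\eta\zeta^2$ per iteration, starting from zero. ∎

On $\mathcal G$, the choice $u_j=o_j$ satisfies (2), so $k$ iterations cost $k$ queries.

On $\mathcal F$, any client $i'$ can act as a *helper*. It runs AGD on $F_{i'}(u)+\|u-o_j\|^2/(2\eta\theta_j)$ until the gradient has norm at most $\zeta$, which implies (2). Lemmas A.1 and A.3 give $\|\lambda^{j-1}\|\le2\beta D+7\zeta$ when $\|y\|\le D$. By (1), the number of helper queries is therefore bounded in terms of $\beta D/\zeta$. The same is true for the last line of Algorithm 1.

## B Proofs for RulerChain

### B.1 The server

Let $\lambda_t$ be the mean of $\lambda_{i,t}$ over all clients. Let $V_t$ be the variance of $\lambda_{i,t}-\lambda_{i,p(t)}$ over a uniform client $i$. The sampling error of step $t$ is
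$$e_t=(g_t-g_{p(t)})-(\lambda_t-\lambda_{p(t)}).$$
Conditionally on the past and on the vectors $\lambda_{i,t}$, it satisfies
$$\mathbb Ee_t=0,\qquad b_t^2\,\mathbb E\|e_t\|^2\le V_t.\tag{3}$$
If all clients take part, then $e_t=0$. We use no other property of the sampling.

**Proposition B.1.** Under (3), Algorithm 1 has error $O(h^2\zeta D/T)$.

*Proof.* Unmarked sums run from $1$ to $T-1$. For any numbers $X_t$, expanding $X_{p(s)}-X_s$ into consecutive differences gives
$$\sum_t\big[\gamma_t(X_{t-1}-X_t)+c_t(X_{p(t)}-X_t)\big]=\sum_tA_{t-1}(X_{t-1}-X_t)=\sum_ta_tX_t-A_{T-1}X_{T-1},\tag{4}$$
$$\sum_t\big[\omega_t(X_{t-1}-X_t)+(X_{p(t)}-X_t)\big]=2h(X_0-X_{T-1}).\tag{5}$$

**Function values.** Let $\ell_t(x)=f(y_t)+\langle\lambda_t,x-y_t\rangle-\delta_t$, so that $\ell_t\le f$. Define the nonnegative gaps
$$\rho_t=f(w_t)-\ell_t(w_t),\qquad\Delta_t=f(w_{p(t)})-\ell_t(w_{p(t)}).$$
We have $B_tw_t=a_tz_t+\gamma_tw_{t-1}+c_tw_{p(t)}$ and $\ell_t(x^*)\le F(x^*)$. Therefore
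$$B_tf(w_t)\le B_t\rho_t+a_t\big(F(x^*)+\langle\lambda_t,z_t-x^*\rangle\big)+\gamma_tf(w_{t-1})+c_t\big(f(w_{p(t)})-\Delta_t\big).$$
Sum over $t$ and apply (4) to $X_t=f(w_t)-F(x^*)$:
$$A_{T-1}\big(f(w_{T-1})-F(x^*)\big)\le\sum_t\big[B_t\rho_t-c_t\Delta_t+a_t\langle\lambda_t,z_t-x^*\rangle\big].\tag{6}$$
Smoothness, Young's inequality and Lemma A.1(a) at $y_t$ give $\rho_t\le2\delta_t+\|w_t-y_t\|^2/\eta$. Since $a_t^2/B_t\le4\alpha\le\eta/4$,
$$B_t\rho_t\le2A_{T-1}\delta_t+\tfrac14\|z_t-z_{t-1}\|^2.\tag{7}$$

**The projected steps.** Put $d_t=z_t-z_{p(t)}$. The objective in line 3 is $(\omega_t+1)$-strongly convex. Compare its values at $z_t$ and $x^*$, sum over $t$, and apply (5) to $X_t=\frac12\|z_t-x^*\|^2$:
$$\sum_ta_t\langle g_t,z_t-x^*\rangle\le hD^2-\frac12\sum_t\big(\|z_t-z_{t-1}\|^2+\|d_t\|^2\big).\tag{8}$$

**Sampling errors.** The interval $I_s=\{s,\dots,s+b_s-1\}$ consists of $s$ and its descendants. Thus $g_t-\lambda_t=\sum_{s:\,t\in I_s}e_s$. The point $z_{p(s)}$ is fixed before $e_s$ is drawn, so
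$$\mathbb E\sum_ta_t\langle\lambda_t-g_t,z_t-x^*\rangle=-\mathbb E\sum_s\langle e_s,Z_s\rangle,\qquad Z_s=\sum_{t\in I_s}a_t(z_t-z_{p(s)}).$$
For $t\in I_s$ we have $a_t\le2a_s$ and $z_t-z_{p(s)}=\sum_{r\in I_s:\,t\in I_r}d_r$. Hence $\|Z_s\|\le2a_s\sum_{r\in I_s}b_r\|d_r\|$.

For each power of two $b<b_s$, exactly $b_s/(2b)$ elements $r\in I_s$ have $b_r=b$. It follows that $\sum_{r\in I_s}b_r^{3/2}\le\frac94b_s^{3/2}$. By Cauchy–Schwarz,
$$\|Z_s\|\le3a_sb_s\sqrt{U_s},\qquad U_s=\sum_{r\in I_s}(b_r/b_s)^{1/2}\|d_r\|^2.$$
Along a line of ancestors $b_s$ at least doubles at each step, so $\sum_sU_s\le4\sum_r\|d_r\|^2$. Using $3xy\le18x^2+y^2/8$ and (3), we get
$$\mathbb E\sum_ta_t\langle\lambda_t-g_t,z_t-x^*\rangle\le\mathbb E\sum_s\Big[\tfrac12\|d_s\|^2+18a_s^2V_s\Big].\tag{9}$$

**Variances.** Suppose $p=p(s)\ge1$. Compare both $\lambda_{i,s}$ and $\lambda_{i,p}$ with $\nabla f_i(w_p)$. Lemma A.1(a) gives $V_s\le\frac4\eta(\Delta_s+\rho_p)$. Also $p\ge2b_s$, so $s\le\frac32p$ and $a_s^2\le\frac92\alpha A_p$. By the choice of $\alpha$,
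$$18a_s^2V_s\le c_s(\Delta_s+\rho_p).$$
Each $p$ has at most $h$ children, so their weights $c_s$ sum to at most $A_p/2\le B_p$. The steps with $p(s)\ge1$ therefore contribute at most $\sum_t(c_t\Delta_t+B_t\rho_t)$ to $\sum_s18a_s^2V_s$.

If $p(s)=0$, then $s$ is a power of two, and Lemma A.1(a,c) gives $V_s\le2\zeta^2+4\delta_s/\eta\le38\zeta^2$. These steps contribute at most $228\alpha^2T^2\zeta^2$.

**Conclusion.** Combine (6)–(9) with the variance bounds. The terms in $\Delta_t$, $d_t$ and $z_t-z_{t-1}$ cancel, leaving
$$\mathbb Ef(w_{T-1})-F(x^*)\le\frac{hD^2+228\alpha^2T^2\zeta^2}{A_{T-1}}+4\sum_t\delta_t.$$
Since $A_{T-1}\ge\alpha T^2/4$ and $\sum_tb_t=hT/2$, the right side is $O(h^2\zeta D/T)$.

Under either output rule, every client satisfies $\|\nabla F_i(\hat x)+(\hat x-w_{T-1})/\eta\|\le3\zeta$. Lemma A.1(b) with $x=y=w_{T-1}$ then gives $F(\hat x)\le f(w_{T-1})+\frac92\eta\zeta^2$. ∎

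### B.2 Proof of Theorem 4.2

Define $\lambda_{i,t}$ by the cheaper of two deterministic solvers: Lemma A.2, or $T/b_t$ iterations of Lemma A.3 with $u_j=o_j$. A nonzero parent has a larger value of $b$. So a sampled client can compute both $\lambda_{i,t}$ and $\lambda_{i,p(t)}$ with $k_t$ queries. Run step $t$ during $\mathcal I_t$ and apply Prop. B.1. ∎

### B.3 Proof of Theorem 4.1

If $\mathcal R_J=\beta D^2/R^2$, run AGD on $F$ in global rounds and use (1). Otherwise $\beta D/\zeta>R$. Put
$$M=M_J,\qquad\Lambda=\log_2(2R),\qquad C=10^4,\qquad \bar T=\frac R{C\Lambda^2(1+\sqrt M/S)}.$$

As a *fallback*, one client minimizes $F_i$ to within $\zeta D$ over the ball of radius $D$, in one local round. Since $F-F_i$ is $\zeta$-Lipschitz, this has error at most $3\zeta D$. That suffices if $\bar T<2$.

Otherwise, run RulerChain with the largest power of two $T\le\bar T$. Prop. B.1 gives the claimed error, and it remains to schedule the steps. Call step $t$ *narrow* if $m_t\le M$ and *wide* otherwise.

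**Narrow steps** use local rounds and Lemma A.2. A sampled client recomputes $\lambda_{i,p(t)}$ if the parent was narrow, and uses the stored vector if it was wide.

If $m_t<N$, average over $\lceil m_t/S\rceil$ independent cohorts, counted with multiplicity. This satisfies (3).

If $m_t=N$, which forces $N\le T^2$, use $\lceil4\Lambda N/S\rceil$ rounds to collect the vectors of all clients. The probability that some client is missed in some such step is at most $T^3e^{-4\Lambda}\le1/R$. On that event use the fallback. This adds at most $3\zeta D/R$ to the error.

There are $T/(2b)$ steps with $b_t=b$, and narrow steps have $m_t/b_t\le\sqrt M$. So they use at most $T+2\Lambda^2T\sqrt M/S\le2R/C$ rounds.

**Wide steps** use global rounds. Every client computes and stores $\lambda_{i,t}$, so $e_t=0$. Wide steps exist only if $M<\min\{N,T^2\}$, and they have $b_t>\sqrt M$. Their number $W$ therefore satisfies
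$$W\le\frac T{\sqrt M}\le\frac{SR}{CM}<J.$$
In particular there are none when $J=1$, which gives case (b).

Suppose first that $\beta D\le\zeta\sqrt SR^{7/4}$. Then $M\ge(\beta DS/(\zeta R))^{2/3}$, and so $\kappa T=\beta D/\zeta\le M^{3/2}R/S\le R^4$. Run Lemma A.2, with one global phase for each wide step. The number of rounds used is
$$Wk^\star\le\frac T{\sqrt M}\cdot44\Lambda\sqrt{\frac{M^{3/2}R}{ST}}=44\Lambda\sqrt{\frac{RT\sqrt M}S}\le0.44R.$$

Suppose next that $\beta D>\zeta\sqrt SR^{7/4}$. Then $M\ge S\sqrt R$. Run $T/b_t\le T/\sqrt M$ iterations of Lemma A.3 for each wide step. The total number of iterations is at most $T^2/M\le(SR/(CM))^2\le R/C^2$.

- On $\mathcal G$, an iteration is one global round, so there are at most $W$ global phases.
- On $\mathcal F$ with $J=R$, precede each global round by a local round. In it, one sampled client acts as helper for all $N$ clients.

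Since $R\ge2C$, these rounds and one final local round number at most $R$. By App. A, the number of queries in each local round is bounded in terms of $N$, $R$ and $\beta D/\zeta$. ∎

## C Lower Bound

### C.1 A general hard instance

A *word* is a sequence of *stages*, each of one of $Q$ types. Type $\tau$ has a real width $m_\tau\in[1,N]$ and an integer depth $k_\tau\ge1$, and it occurs $n_\tau\ge1$ times. Let $q_\tau$ be an integer such that any $q_\tau$ consecutive stages include one of type $\tau$. For a round $r$ of shape $(S_r,K_r)$, put
$$\mu_r(\tau)=\min\{1,S_r/m_\tau\}\min\{1,K_r/k_\tau\}.$$

**Lemma C.1.** Fix a word and an algorithm with a bounded number of queries. Suppose that in every run, the rounds can be partitioned into intervals $\mathcal I$, each assigned a type $\tau_{\mathcal I}$, so that
$$\sum_{\mathcal I}q_{\tau_{\mathcal I}}\Big(1+2\sum_{r\in\mathcal I}\mu_r(\tau_{\mathcal I})\Big)\le\frac12\sum_\tau n_\tau.\tag{10}$$
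Then the algorithm has error at least $\varepsilon/10$ on $\mathcal G$, where
$$\varepsilon=\min_\tau\min\Big\{\frac{\zeta D}{10Q\sqrt{m_\tau n_\tau(n_\tau+k_\tau)}},\ \frac{\beta D^2}{100Q^2m_\tau n_\tau^2k_\tau^2}\Big\}.$$

*Proof.* **Construction.** Replace each stage of type $\tau$ by $k_\tau$ consecutive links. This gives a path with nodes $0,\dots,L$, in which link $e$ joins nodes $e-1$ and $e$. Assign the following weights.

- A link of type $\tau$ has $\sigma_e=1/(Qn_\tau k_\tau)$.
- A node interior to a stage of type $\tau$ has $s_e^2=D^2/(3Qn_\tau k_\tau)$.
- At any other node $e\ge1$, $s_e^2$ is the sum of $D^2/(3Qn_\tau)$ over its one or two adjacent stages.

Then $\sum_e\sigma_e=1$ and $\sum_es_e^2\le D^2$.

Take $N$ copies of the path, called *threads* and indexed by $j\in\mathbb Z_N$. Draw a uniformly random orthonormal family $(v_{j,e})_{j\in\mathbb Z_N,\,1\le e\le L}$ in $\mathbb R^d$. Put
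$$u_{j,0}=1,\qquad u_{j,e}(x)=\sqrt N\langle v_{j,e},x\rangle/s_e,\qquad\nu(x)=\sqrt{1+\|x\|^2}.$$

A *class* $E$ consists of all links in the stages of one type whose positions in the word have one parity. For a class of type $\tau$, let
$$\pi_E=\frac{\max\{1,\lfloor N/(2m_\tau)\rfloor\}}N\in\Big[\frac1{4m_\tau},\frac1{m_\tau}\Big].$$
Index clients by $\mathbb Z_N$. In thread $j$, an odd class is *held* by clients $j+1,\dots,j+\pi_EN$, and an even class by clients $j,\dots,j-\pi_EN+1$. Since $\pi_E\le1/2$, no client holds two adjacent stages of a thread. Each client holds $E$ in exactly $\pi_EN$ threads.

Let $\Phi_E$ be the set of nonincreasing sequences $(\phi_e)_{e\in E}$ in $[0,1]$. For a small $\delta>0$, define
$$H_{j,E}(x)=\max_{\phi\in\Phi_E}\sum_{e\in E}\Big[\phi_e(u_{j,e-1}-u_{j,e})+(1-\phi_e)\delta\nu(x)-\frac{\sigma_e}2\phi_e^2\Big],$$
$$F_i=\frac\varepsilon N\sum_{(j,E)\text{ held by }i}\frac{H_{j,E}}{\pi_E},\qquad\text{so that}\qquad F=\frac\varepsilon N\sum_{j,E}H_{j,E}.$$
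Each $H_{j,E}$ is a maximum of convex functions. Its maximizer $\phi$ is unique, so its gradient is found by differentiating with $\phi$ held fixed.

**Gradient norm and smoothness.** First treat $\delta\nu(x)$ as an arbitrary constant. The terms of $F_i$ then depend on mutually orthogonal subspaces.

The derivative of $H_{j,E}$ in $u_{j,e}$ is $\phi_{e+1}-\phi_e$, where $\phi=0$ outside $E$. By monotonicity, the squares of these derivatives sum to at most $1$ over the interior nodes of all stages of $E$ together. Each end node of a stage contributes at most $1$. Summing over both parities and all types gives
$$\|\nabla F_i\|^2\le\varepsilon^2\sum_\tau4m_\tau\cdot\frac{3Q}{D^2}\big(2n_\tau k_\tau+2n_\tau^2\big)\le0.24\,\zeta^2 .$$

As a function of the differences $u_{j,e-1}-u_{j,e}$, the maximum is $Qn_\tau k_\tau$-smooth. The linear part of the map from $x$ to these differences has squared norm at most $12NQn_\tau k_\tau/D^2$. So $F_i$ has smoothness constant at most
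$$\max_\tau48Q^2\varepsilon m_\tau n_\tau^2k_\tau^2/D^2\le0.48\beta.$$

The function $\nu$ is $1$-Lipschitz and $1$-smooth, and the maximizer $\phi$ is bounded and Lipschitz in its linear coefficients. Restoring the dependence on $\nu(x)$ therefore changes both bounds by $O(\delta)$, with a constant that depends on the word and the parameters but not on $d$. For small $\delta$, each $F_i$ is $\beta$-smooth with $\|\nabla F_i\|\le\zeta/2$. In particular the clients are $\zeta$-heterogeneous.

**The minimizer.** Taking $\phi=0$ shows that $F(x)\ge\varepsilon L\delta\nu(x)$. Equality holds at $x^\circ=\sum_{j,e}s_ev_{j,e}/\sqrt N$, where every $u_{j,e}$ equals $1$. So $F$ has a minimizer of norm at most $\|x^\circ\|\le D$, and the problem lies in $\mathcal G$. For small $\delta$ we also have $F(x^*)\le\varepsilon/100$.

**What a query reveals.** Given *fronts* $P_j\in\{0,\dots,L\}$, call $x$ *blind* if
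$$|u_{j,e}(x)|\le\delta\nu(x)/2\quad\text{for all $j$ and all }e>P_j.$$
At a blind point, the linear coefficient of $\phi_e$ is nonpositive for $e\ge P_j+2$. Setting a tail of $\phi$ to zero preserves monotonicity, so the maximizer vanishes on those links. The reply of client $i$ is then determined by $x$ and the vectors $v_{j,e}$ with $e\le P_j$, together with $v_{j,P_j+1}$ in those threads where $i$ holds link $P_j+1$.

Consider the following simulated run. All fronts start at $0$. Each participant starts a round with a private copy of the fronts. Its queries are answered under the added constraint that $\phi_e=0$ for $e\ge P_j+2$. After each query, its front advances by one in every thread where it holds the next link, and the corresponding vector is revealed to it. At the end of the round, each front becomes the maximum of its private copies.

In this simulation, each query and the output depend only on the random seed, which includes any cohort sampling, and on the vectors up to the current fronts. Conditionally on these, each remaining vector $v$ is uniform on a unit sphere in a subspace of dimension at least $d-NL$. Hence $\mathbb E\langle v,x\rangle^2\le\|x\|^2/(d-NL)$.

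By Markov's inequality and a union bound, for large $d$ all queries and the output are blind with probability at least $0.99$. On this event the simulation agrees with the true run.

**Counting progress.** No client holds adjacent stages, so in one round a front moves within a single stage. It crosses at most $\min\{K_r,k_\tau\}$ links of type $\tau$. The participants hold links of type $\tau$ in at most a $2S_r/m_\tau$ fraction of the threads. Averaged over threads, round $r$ therefore crosses at most $2k_\tau\mu_r(\tau)$ links of type $\tau$.

Suppose a thread completes $X$ stages during an interval. All but the first are traversed entirely within the interval, and at least $X/q_\tau-1$ of these have type $\tau$. So the left side of (10) bounds the average number of completed stages. It follows that at least half of the threads end with $P_j<L$.

For such a thread and a blind output $\hat x$, the choices $\phi\equiv1$ and $\phi\equiv0$ give
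$$\sum_EH_{j,E}(\hat x)\ge\max\Big\{\frac12-\frac{\delta\nu(\hat x)}2,\ \delta\nu(\hat x)\Big\}\ge\frac14.$$
The expected suboptimality is thus at least $0.99(\varepsilon/8-\varepsilon/100)\ge\varepsilon/10$. Some fixed orthonormal family attains this bound. ∎

### C.2 Proof of Theorem 5.1

Let
$$M'=\min\{N,SR/J\},\qquad M''=\min\{N,\ S\sqrt R,\ (\beta DS/(\zeta R))^{2/3}\}.$$
Since $M_J\le M'+M''$, it suffices to prove the bound $\Omega(\min\{\beta D^2/R^2,X\})$ for each of
$$X=\frac{\zeta D}R,\qquad X=\frac{\zeta D\sqrt{M'}}{SR},\qquad X=\frac{\zeta D\sqrt{M''}}{SR}.$$

For the first, use $6R$ stages of width $1$ and depth $1$, with a single interval and $q=1$. The left side of (10) is at most $1+2R\le3R$, and Lemma C.1 applies.

For the others, let $m$ be $M'$ or $M''$. If $m<S^2$, the first bound already suffices, so assume $S^2\le m\le SR$. Put $k=\lceil m/S\rceil$ and $n=\lceil10SR/m\rceil$. Then $n\le11SR/m$ and $nk\le22R$.

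**Few switches ($m=M'$).** Alternate $n$ stages of width $m$ and depth $1$ with $n$ stages of width $1$ and depth $k$. Both types have $q=2$. Partition the rounds into their at most $2J+1$ local and global phases. Assign the first type to local phases and the second to global phases.

Every round has $\mu_r\le S/m$ for its assigned type. The left side of (10) is therefore at most
$$2(2J+1)+4SR/m\le10SR/m\le n,$$
as required. Since $S^2\le m\le SR$, both types satisfy
$$m_\tau n^2k_\tau^2=O(R^2),\qquad m_\tau n(n+k_\tau)=O(S^2R^2/m).$$
Lemma C.1 gives the bound.

**Any number of switches ($m=M''$).** Use $n$ stages of width $m$ and depth $k$, with a single interval and $q=1$. Rounds of both kinds have $\mu_r\le S/m$, and $1+2SR/m\le n/2$. So (10) holds.

The inequality $m\le S\sqrt R$ gives $k\le n$. Hence
$$\varepsilon=\Omega\Big(\min\Big\{\frac{\zeta D\sqrt m}{SR},\frac{\beta D^2}{mR^2}\Big\}\Big).$$
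The first entry is the smaller one, because $m^{3/2}\le\beta DS/(\zeta R)$. ∎

### C.3 Proof of Theorem 5.2

Use one type for each of the $h$ values of $b_t$, with width $m_t$ and depth $k_t$. Let the word be the sequence of types of $t=1,\dots,T-1$, repeated $28h$ times. The type with $b_t=b$ has $n_\tau=14hT/b$, and we may take $q_\tau=2b$.

We first show that an interval with $\sum_r\mu_r(\tau)\ge2$ can give $k_\tau$ queries to each of $m_\tau$ prescribed clients. In round $r$, give $\min\{K_r,k_\tau\}$ queries to the $\min\{S_r,m_\tau\}$ clients that have had the fewest so far. The totals never differ by more than $k_\tau$, and their final average is at least $2k_\tau$. So each total is at least $k_\tau$.

Now choose $\mathcal I_1,\mathcal I_2,\dots$ greedily, ending each interval as soon as it can serve its step. The schedule does not fit $T$, so at most $T-1$ intervals exhaust its rounds, the last possibly incomplete. By the previous paragraph, and since $\mu_r\le1$, each interval has $\sum_r\mu_r<3$ for the type of its step. The left side of (10) is at most
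$$\sum_t14b_t=7hT\le14h(T-1),$$
which is half the length of the word.

It remains to bound $\varepsilon$. We have $m_\tau n_\tau^2\le196h^2T^2$ and $k_\tau\le n_\tau$. Moreover $k_\tau=O(h\sqrt\kappa)$: use $k_\tau\le2k^\star$ if $\kappa\le T^2$, and $k_\tau\le2T$ otherwise. With $Q=h$ and $\kappa=\beta D/(\zeta T)$, Lemma C.1 gives error
$$\Omega\Big(\min\Big\{\frac{\zeta D}{h^2T},\ \frac{\beta D^2}{h^6T^2\kappa}\Big\}\Big)=\Omega\Big(\frac{\zeta D}{h^6T}\Big).$$
When $\beta=\infty$, the second entry of the minimum is absent and the bound holds as well. ∎
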